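\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathbf{I}}
\allowdisplaybreaks

\title{Risk and Regret Against Every Hierarchical Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for hierarchical Bayesian models are usually proved one prior at a time, which leaves open what it costs not to know which prior to use. We determine this cost for generalized linear models under log-loss. Tasks are the leaves of a tree, the data are arbitrary, and the benchmark is the best hierarchical prior in hindsight, with no restriction on its latent variables or conditional distributions. For every tree and all sample sizes, the minimax regret is given by a simple recursion: a leaf contributes its single-task regret, and a node with $s$ children subtracts $\ln s$ from the value of each child, truncates at zero, and adds. At any fixed depth the error per task is logarithmic in the single-task regret. For Gaussian regression one explicit prior attains this value on all trees at once. We also show that each level of a hierarchy exponentiates the amount of data needed. With $T$ observations, depth $d$, curvature $c$, and parameter norm at most $B$, the worst-case regret in high dimension is $(1+o(1))\,cB^2T/(4\ln^{(d)}T)$, where $\ln^{(d)}$ is the $d$-fold logarithm. In fixed dimension $n$ it has order $T^{n/(n+2)}$ for $d=1$ and $T/(\ln^{(d-1)}T)^{2/n}$ for $d\ge2$. The same orders hold for the risk when the data are generated by a hierarchical model.
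\end{abstract}

\section{Introduction}

A hierarchical prior makes two commitments. It says which learning problems are grouped together, and it says how the members of a group resemble one another: through Gaussian deviations from a common mean, heavy-tailed deviations, a shared sparsity pattern, or something else. The grouping often comes with the data. The rest is chosen by the modeler, and the choice matters. In the object recognition experiments of \citet{Salakhutdinov2011}, a hierarchical Gaussian prior helped most of the 200 classes and hurt some others, and a second level enlarged both effects.

\citet{Huggins2015} took this example as the starting point for a learning theory of hierarchical models. They asked when a flat prior should be preferred, which form of hierarchical prior is best, and how its hyperparameters should be set. Their answers compare upper bounds on the regret of a few particular priors. Such comparisons cannot say how much is lost relative to a prior that nobody thought to write down. We therefore take as the benchmark the best of \emph{all} hierarchical priors, selected after the data have been seen. This raises four questions:
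\begin{enumerate}[label=Q\arabic*]
\item Can one learner predict nearly as well as every hierarchical prior, and can that learner itself be Bayesian? \label{q:one}
\item How does its regret depend on the shape of the hierarchy and on the sample sizes, which in practice are very uneven? \label{q:shape}
\item What does an additional level cost, and how many levels can be learned at all? \label{q:depth}
\item Does the cost remain when the data really come from a hierarchical model? \label{q:risk}
\end{enumerate}

With one level and random data, competing with an unknown prior is the empirical Bayes problem of \citet{Robbins1956}. It has a sharp theory for scalar Gaussian and Poisson observations under squared error \citep{Jiang2009,Polyanskiy2021}. \citet{Cannella2026} and \citet{Ignatiadis2026} recently showed that fixed priors over priors are nearly optimal in those models. \citet{Baxter1997} studies a prior known up to finitely many parameters, and \citet{Yang2015} study a smooth prior over a VC class. Less is known about deeper hierarchies. \citet{Nguyen2016} proves contraction rates for the hierarchical Dirichlet process and points to the need for a minimax theory. \citet{Catalano2024} show that the empirical law of a random measure can converge more slowly than any polynomial. Their result reflects a classical phenomenon: metric entropy grows exponentially on passing from a space to the functions or measures on it \citep{Kolmogorov1959}. We know of no earlier matching upper and lower bounds on the regret against multilevel priors.

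We answer \ref{q:one} and \ref{q:shape} with a formula for the minimax regret on an arbitrary tree (Theorem~\ref{thm:main}). The formula is a recursion on the regrets of subtrees, and the entropies of their latent spaces play no part in it. We answer \ref{q:depth} by lifting the variational method of \citet{Kakade2004} and \citet{Huggins2015} from one level to the next (Theorem~\ref{thm:lift}). This gives the worst-case regret at every depth, with the exact leading constant in high dimension (Theorem~\ref{thm:high}) and up to constant factors in fixed dimension (Theorem~\ref{thm:fixed}). The answer to \ref{q:risk} is yes: the rates persist for well-specified data, and in fixed dimension so does the formula on balanced trees (Theorem~\ref{thm:risk}). The appendices contain the proofs.

\section{Online Learning with Hierarchical Priors}

We work with a generalized linear model (GLM) $p(y\mid\theta\cdot x)$, where $\theta,x\in\R^n$ and the density $p$ is positive and bounded. Writing $f_y(z)=-\ln p(y\mid z)$, we assume
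\begin{align}
|f_y''(z)|&\le c\quad\text{for all }y,z, \tag{A1}\\
\|x\|&\le1\quad\text{for all inputs }x. \tag{A2}
\end{align}
The two \emph{standard likelihoods} are Gaussian regression with noise variance $1/c$ and logistic regression, for which $c=1/4$. Comparator parameters lie in $\Theta=\{\theta:\|\theta\|\le B\}$.

A \emph{hierarchy} $\cT$ of depth $d\ge1$ is a rooted tree whose $K$ leaves all have depth $d$, together with a sample size $T_k\ge1$ for each leaf $k$. The leaves are the tasks and have height $0$. We write $o$ for the root, $s_v$ for the number of children of $v$, and $T_v$ for the number of observations below $v$. Sums and products over $u\prec v$ range over the children of $v$.

In each round an adversary names a task that has observations left and an input $x$. The learner announces a density for $y$, sees $y$, and suffers the log-loss. Its cumulative loss on the data sequence $Z$ is $L(Z)$. The likelihood of all observations from task $k$ is $\ell_k(\theta)$.

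\begin{definition}\label{def:prior}
A \emph{hierarchical prior} is specified by standard Borel spaces $\Xi_d,\dots,\Xi_1$ and $\Xi_0=\Theta$, a law for the root variable $\xi_o\in\Xi_d$, and Markov kernels $G_h$ from $\Xi_h$ to $\Xi_{h-1}$. The children of a node $v$ of height $h$ draw their variables independently from $G_h(\cdot\mid\xi_v)$. Task $k$ has parameter $\xi_k$. We write $\cH$ for the class of all such priors.
\end{definition}

By the representation theorem of \citet{Austin2014}, $\cH$ contains every prior on $\Theta^K$ that extends to a hierarchically exchangeable array on the infinitely branching tree. The Bayesian learner with prior $P$ has cumulative loss $L_P(Z)=-\ln\E_P\prod_k\ell_k(\xi_k)$. We study the regret and the minimax regret
\[
\cR(Z)=L(Z)-\inf_{P\in\cH}L_P(Z),\qquad \cR^*(\cT)=\inf_{\text{learners}}\ \sup_Z\ \cR(Z).
\]
Our upper bounds also apply to unbounded priors, such as the Gaussian and Student's $t$ hierarchies of \citet{Huggins2015}. If the posterior of such a prior gives probability at least $1/2$ to $\Theta^K$, then projecting its parameters onto $\Theta$ gives a member of $\cH$ whose loss is larger by at most $\ln2$.

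Two known inequalities are used throughout.

\begin{proposition}[\citealp{Kakade2004,Banerjee2006,Huggins2015}]
For probability measures $Q,\Pi$ and a positive function $M$,
\begin{equation}\label{eq:var}
\ln\E_\Pi M\ \ge\ \E_Q\ln M-\KL{Q}{\Pi}.
\end{equation}
If a random vector $\theta'$ has mean $\theta$ and covariance at most $\phi^2\Id$, then
\begin{equation}\label{eq:taylor}
\E\ln\ell_k(\theta')\ \ge\ \ln\ell_k(\theta)-cT_k\phi^2/2.
\end{equation}
\end{proposition}

Let $r^*(t)$ be the minimax regret against $\Theta$ for a single task with $t$ observations. \citet{Kakade2004} used these inequalities with a Gaussian prior to prove a bound that gives
\begin{equation}\label{eq:r}
0\le r^*(t)\le r(t):=\min_{\sigma>0}\left\{\frac{B^2}{2\sigma^2}+\frac n2\ln\Big(1+\frac{tc\sigma^2}{n}\Big)\right\}.
\end{equation}
We abbreviate $r_k=r(T_k)$ and $r_k^*=r^*(T_k)$. Learning the tasks separately guarantees $\cR(Z)\le\sum_kr_k$. The question is how much of this sum can be saved by sharing.

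\subsection{The Codebook Prior}

Our prior is built from a Gaussian scale mixture and a slowly decaying sequence of weights,
\[
P_0=\sum_{j\ge1}\frac{1}{j(j+1)}\,\cN\Big(0,\frac{B^2}{j}\Id\Big),\qquad
w_i=\frac1{2\log_2(i+1)}-\frac1{2\log_2(i+2)}\quad(i\ge1).
\]
The weights sum to $1/2$. A \emph{codebook} of height $0$ is a vector in $\R^n$, and a codebook of height $h$ is an infinite sequence $A=(A_1,A_2,\dots)$ of codebooks of height $h-1$. Let $\Pi_0=P_0$, and let $\Pi_h$ be the law of an i.i.d.\ sequence from $\Pi_{h-1}$.

Under the \emph{codebook prior}, the root draws a codebook from $\Pi_d$. Every other node, independently, inherits the $i$th entry of its parent's codebook with probability $w_i$. With the remaining probability $1/2$ it draws a fresh codebook from $\Pi_h$, where $h$ is its height. The parameter of a task is its codebook.

This rule depends only on $n$, $B$, and $d$. All leaves draw fresh parameters with probability $2^{-K}$, so the codebook prior never loses more than $\ln2$ per task to independent copies of $P_0$. The construction is a relative of the nested Dirichlet and nested Chinese restaurant processes \citep{Rodriguez2008,Blei2010}. Indexing a random codebook by a universal code for the integers is an idea from channel simulation \citep{Harsha2010}.

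\subsection{The Minimax Regret}

Given numbers $\rho=(\rho_k)$ at the leaves, define $V(\rho)=V_o$ by
\begin{equation}\label{eq:V}
V_k=\rho_k,\qquad V_v=\sum_{u\prec v}\,(V_u-\ln s_v)_+ .
\end{equation}
The function $V$ is nondecreasing and $1$-Lipschitz in each $\rho_k$.

\begin{theorem}[Minimax regret on any hierarchy]\label{thm:main}
Let $\Delta=20\,d^2\sum_k\ln(3r_k+4)$. For every GLM satisfying (A1) and (A2), every dimension, and every hierarchy,
\[
V(r^*)\ \le\ \cR^*(\cT)\ \le\ V(r^*)+\Delta .
\]
Moreover, the Bayesian learner with the codebook prior has $\cR(Z)\le V(r)+\Delta$ for every $Z$.
\end{theorem}

This is our first main result. The error $\Delta$ involves only the logarithms of the single-task regrets. Hence, at fixed depth, the theorem determines the fraction of $\sum_kr_k$ that must be paid, up to an error that vanishes as the average of the $r_k$ grows.

The lower bound comes from a comparator that memorizes. It keeps one atom for each child of $v$ and pays $\ln s_v$ for a child to select its own atom. The upper bound says that, to within $\Delta$, no other prior is harder to match.

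To prove it, we fill the codebook with samples from the comparator's own latent process. A list of $N$ samples reproduces the comparator's likelihood on any subtree where that likelihood is within a factor of about $N$ of its largest possible value. This is the usual threshold for importance sampling \citep{Chatterjee2018}. On any other subtree the comparator has already lost $\ln N$, so a fresh start earns a discount of $\ln N$. The difficulty is that above the first level a single sample is itself a distribution, and describing it accurately can cost more than the whole budget. We give each entry of the codebook a share of the budget proportional to its weight, and we show that these shares suffice along all paths of the tree at once.

The next proposition shows when $r^*$ can be replaced by the explicit function $r$.

\begin{proposition}[Single-task regret]\label{prop:single}
For the standard likelihoods and all integers $t\ge1$:
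\begin{enumerate}[label=(\alph*)]
\item If $n\ge t$, then $B\sqrt{ct}-C\le r^*(t)\le r(t)\le B\sqrt{ct}$.
\item For Gaussian regression in any dimension, $r(t)-r^*(t)\le C\ln(2+r(t))$.
\item For fixed $n$, both $r(t)$ and $r^*(t)$ equal $\frac n2\ln t+O(1)$.
\end{enumerate}
In (a) and (b) the constant $C$ depends only on $cB^2$. In (c) the error depends on $n$, $c$, and $B$.
\end{proposition}

For Gaussian regression, therefore, the minimax regret and the worst-case regret of the codebook prior both equal $V(r)+O(\Delta)$, on every hierarchy and in every dimension. The same holds for logistic regression when $n$ is fixed or $n\ge\max_kT_k$.

\subsection{Adding a Level}

When the tasks are very small, $\Delta$ is proportional to the number of observations. To obtain sublinear regret on all hierarchies we need a second tool. For $P\in\cH$, let
\[
m_v(\xi)=\E_P\Big[\prod_{k\text{ below }v}\ell_k(\xi_k)\ \Big|\ \xi_v=\xi\Big],
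\]
computed from the kernels of $P$. At a leaf, $m_k=\ell_k$. The following definition extends to height $h$ what \eqref{eq:var} and \eqref{eq:taylor} provide at height $0$.

\begin{definition}
A \emph{$(\psi,\lambda)$-code of height $h$} consists of a probability measure $\Pi$ on a set of codewords and, for each codeword $a$ and each hierarchy with root $v$ of height $h$, a prior on the task parameters with marginal likelihood $M_v(a)$. We require that for all spaces and kernels as in Definition~\ref{def:prior} there is a Markov kernel $\xi\mapsto Q_\xi$ from $\Xi_h$ to codewords such that, for all $\xi$, all hierarchies of height $h$, and all data,
\[
\KL{Q_\xi}{\Pi}\le\psi\qquad\text{and}\qquad \E_{a\sim Q_\xi}\ln M_v(a)\ge\ln m_v(\xi)-\lambda T_v .
\]
\end{definition}

By \eqref{eq:var}, the Bayesian learner that draws its codeword from $\Pi$ has regret at most $\psi+\lambda T_v$.

\begin{theorem}[Lifting]\label{thm:lift}
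If there is a $(\psi,\lambda)$-code of height $h$, then for every integer $N\ge1$ there is an $(N\psi,\ \lambda+e^\psi/N)$-code of height $h+1$. Consequently, if $\psi\ge6$, then for every $j\ge1$ there is a code of height $h+j$ with parameters
\[
\big(\exp^{(j)}(\psi+4\ln\psi),\ \ \lambda+2/\psi^2\big),
\]
where $\exp^{(j)}$ is the $j$-fold exponential.
\end{theorem}

This is our second main result. Each level exponentiates the information cost while leaving the loss per observation almost unchanged. Section~\ref{sec:apps} shows that the exponential is necessary.

\section{Risk Bounds}

The lower bound in Theorem~\ref{thm:main} uses a prior fitted to adversarial data, so one may ask whether it has statistical content. Suppose instead that the tasks and inputs are fixed in advance, the parameters are drawn from an unknown $P\in\cH$, and the responses are drawn from the GLM. The \emph{cumulative excess risk} of a learner is $\E_P[L(Z)-L_P(Z)]$. It is the sum over rounds of the expected KL divergence from the predictive distribution of $P$ to that of the learner. Let $\cE^*(\cT)$ be its minimax value, the supremum being over $P$ and over the sequence of tasks and inputs. Clearly $\cE^*(\cT)\le\cR^*(\cT)$.

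As usual, this quantity controls every loss with values in $[0,1]$ \citep{Merhav1998}. Suppose a learner has cumulative excess risk $\cE$ over $T$ rounds and acts optimally under its own predictive distribution. By Pinsker's inequality, its average risk exceeds that of the Bayes rule for $P$ by at most $\sqrt{2\cE/T}$.

Call a hierarchy \emph{balanced} if all tasks have the same size and $s_v$ depends only on the height of $v$.

\begin{theorem}[Minimax risk]\label{thm:risk}
For the standard likelihoods there is a constant $C=C(n,c,B)$ such that every balanced hierarchy satisfies
\[
V(r)-Cd\sum_k\ln(2+r_k)\ \le\ \cE^*(\cT)\ \le\ V(r)+\Delta .
\]
\end{theorem}

In fixed dimension and on balanced hierarchies, well-specified data are thus as hard as adversarial data, up to the error terms.

\section{Applications}\label{sec:apps}

Let $\cR_d^*(T)$ and $\cE_d^*(T)$ be the largest values of $\cR^*(\cT)$ and $\cE^*(\cT)$ over hierarchies of depth $d$ with at most $T$ observations.

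\subsection{Hierarchical Priors in High Dimension}

\begin{theorem}[High-dimensional regret]\label{thm:high}
Let $\Lambda=\ln^{(d)}T$. There is a constant $C$, depending only on $cB^2$, such that the following holds whenever $\Lambda\ge C$. For every GLM and every dimension, some Bayesian learner has
\[
\cR(Z)\le\Big(1+\frac{C\ln\Lambda}{\Lambda}\Big)\frac{cB^2\,T}{4\Lambda}
\]
on all hierarchies of depth $d$ with at most $T$ observations. For the standard likelihoods and $n\ge4\Lambda^2/(cB^2)$,
\[
\cR_d^*(T)\ge\Big(1-\frac{C\ln\Lambda}{\Lambda}\Big)\frac{cB^2\,T}{4\Lambda}.
\]
Under the latter conditions, $\cE_d^*(T)\asymp T/\Lambda$ as $T\to\infty$ with $d$, $c$, and $B$ fixed.
\end{theorem}

At any fixed depth, a single prior therefore matches the average loss of every hierarchical prior asymptotically, uniformly over the dimension, the tree, and the data. The price is the sample size. To guarantee an average regret of $\epsilon$ on all hierarchies, it is necessary and sufficient to have
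\[
T=\exp^{(d)}\Big((1+o(1))\frac{cB^2}{4\epsilon}\Big)
\]
observations. Because the regret bounds are uniform in $d$, they also identify the depth at which learning stops.

\begin{corollary}[Learnable depth]\label{cor:depth}
For the standard likelihoods with $n\ge T$ and $d=d(T)$, we have $\cR_d^*(T)=o(T)$ if and only if $\ln^{(d)}T\to\infty$, that is, if and only if $\log^*T-d\to\infty$.
\end{corollary}

\subsection{Hierarchical Priors in Fixed Dimension}

A fixed dimension removes one exponential from the tower.

\begin{theorem}[Fixed-dimensional regret]\label{thm:fixed}
Fix $n,d\ge1$, $B$, and a standard likelihood. As $T\to\infty$,
\[
\cR_d^*(T)\ \asymp\ \cE_d^*(T)\ \asymp\
\begin{cases}
T^{n/(n+2)},& d=1,\\[2pt]
T\big/(\ln^{(d-1)}T)^{2/n},& d\ge2.
\end{cases}
\]
The upper bounds hold for every GLM. They are attained by Bayesian learners whose priors depend on $T$ and the task sizes.
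\end{theorem}

Even for a scalar parameter, the regret jumps from $T^{1/3}$ with one level to $T/\ln^2T$ with two. A polynomial worst-case rate for a two-level model must therefore rest on assumptions about the form of the prior.

\subsection{One Level or Two}

We return to the comparison made by \citet{Salakhutdinov2011}. Take $K$ Gaussian regression tasks with a common single-task regret $r$. As children of the root they give $V=K(r-\ln K)_+$. In $\sqrt K$ superclasses of equal size they give
\[
V=\sqrt K\,\Big(\sqrt K\,\big(r-\tfrac12\ln K\big)_+-\tfrac12\ln K\Big)_+ .
\]
If $r=(1+o(1))\ln K$, then matching every one-level prior costs $o(Kr)$. Matching every two-level prior costs $(\frac12+o(1))Kr$, which is half the cost of not sharing at all.

The extra cost comes from using a \emph{given} grouping. A prior that treats the tasks as infinitely exchangeable and infers a latent tree over them, of any depth, is a one-level prior by de Finetti's theorem. All such priors are matched at the one-level price.

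The formula also covers uneven sample sizes. A rare class, whose single-task regret is below the logarithm of the size of its superclass, contributes nothing to $V$. A frequent class receives only a logarithmic discount. Indeed, $s\ln s$ is convex and $\sum_v(s_v-1)=K-1$ over internal nodes, so
\[
V(r^*)\ \ge\ \sum_kr_k^*-\sum_vs_v\ln s_v\ \ge\ \sum_kr_k^*-K\ln K .
\]
When the average single-task regret is much larger than $\ln K$, no learner has a substantially better guarantee against $\cH$ than one that treats the tasks separately. In that regime, substantial gains from sharing require further assumptions, such as the closeness of task parameters exploited by \citet{Huggins2015}.

\section{Conclusion}

We have determined what it costs to leave a hierarchical prior unspecified. On a given tree the cost follows the recursion \eqref{eq:V}, and in the worst case it is governed by a logarithm iterated once per level. A simple nested prior is enough to attain the recursion for Gaussian regression. The results have two limitations. Theorem~\ref{thm:main} is additive, so it does not give the order of the regret on trees where $V$ is smaller than $\Delta$. Also, our guarantees concern exact Bayesian prediction, and we make no claim about its computational cost.

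\appendix
\numberwithin{equation}{section}

\section{Single-Task Bounds}

Throughout the appendices, $\beta=cB^2$. Definition \eqref{eq:r} of $r(t)$ makes sense for all real $t>0$. Let $r^+(t)=r(t)+2\ln(3r(t)+3)$, and note that $r^+(t)\le3(1+r(t))$.

\begin{lemma}\label{lem:base}
\begin{enumerate}[label=(\alph*)]
\item $\E_{P_0}\ell_k\ge e^{-r^+(T_k)}\sup_\Theta\ell_k$.
\item For every $t\ge1$ there is $\phi>0$ such that, for all $\theta\in\Theta$, the law $Q=\cN(\theta,\phi^2\Id)$ satisfies $\KL{Q}{P_0}\le9(1+r(t))^2$, and $\E_Q\ln\ell_k\ge\ln\ell_k(\theta)-1$ whenever $T_k\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substituting $z=B^2/\sigma^2$ gives $r(t)=\min_{z>0}g_t(z)$, where
\[
g_t(z)=\frac z2+\frac n2\ln\Big(1+\frac{\beta t}{nz}\Big).
\]
The minimizer satisfies $z\le2r(t)$. Put $j=\lceil z\rceil$, $\sigma^2=B^2/j$, and $\phi^{-2}=\sigma^{-2}+ct/n$. For $Q=\cN(\theta,\phi^2\Id)$, the formula for the divergence between Gaussians gives
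\[
\KL{Q}{\cN(0,\sigma^2\Id)}+\frac{ct\phi^2}2=\frac{\|\theta\|^2}{2\sigma^2}+\frac n2\ln\Big(1+\frac{ct\sigma^2}n\Big)\le g_t(j)\le r(t)+\frac12 .
\]
Replacing this component by the mixture $P_0$ adds at most $\ln(j(j+1))\le2\ln(2r(t)+2)$. Since $2e^{1/4}\le3$,
\begin{equation}\label{eq:base}
\KL{Q}{P_0}+ct\phi^2/2\le r^+(t).
\end{equation}
Part (a) follows from \eqref{eq:var} and \eqref{eq:taylor}.

For $\kappa\ge1$ we have $g_{\kappa t}(\sqrt\kappa z)\le\sqrt\kappa\,g_t(z)$, so $r(\kappa t)\le\sqrt\kappa\,r(t)$. With $\kappa=9(1+r(t))^2$ this gives $r^+(\kappa t)\le3\sqrt\kappa\,(1+r(t))=\kappa$. Applying \eqref{eq:base} at $\kappa t$ yields $\KL{Q}{P_0}\le\kappa$ and $ct\phi^2/2\le1$, which proves (b).
\end{proof}

\begin{lemma}\label{lem:info0}
For each standard likelihood there is $\gamma=\gamma(c,B)\in(0,1]$ with the following property. For every integer $1\le m\le\min(n,t)$ there are $t$ inputs and a law $\pi$ on $\Theta$ for which the responses $Y$ and the parameter $\theta\sim\pi$ have mutual information $I(\theta;Y)\ge\frac m2\ln(\gamma t/m^2)$.
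\end{lemma}

\begin{proof}
Let the first $m$ coordinates of $\theta$ be independent and uniform on $[-B/\sqrt m,B/\sqrt m]$, and let the others be zero. Present each of the first $m$ basis vectors $\lfloor t/m\rfloor\ge t/(2m)$ times, and use $x=0$ in the remaining rounds.

The mean response is a function of $\theta\cdot x$ whose inverse is Lipschitz on the image of $[-B,B]$. Projecting a sample mean onto that image and inverting estimates each coordinate with mean squared error at most $Cm/t$. The conditional differential entropy of each coordinate given $Y$ is therefore at most $\frac12\ln(2\pi eCm/t)$. Its unconditional entropy is $\ln(2B/\sqrt m)$. Summing the differences gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
For fixed inputs a learner defines a joint density of the responses. Hence $r^*(t)\ge\ln S$, where $S=\int\sup_\Theta\ell(\theta)\,dy$ \citep{Shtarkov1987}. Averaging the regret over data from the model shows also that $r^*(t)\ge I(\theta;Y)$ for every law of $\theta$ on $\Theta$.

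(a) The bound $\ln(1+x)\le x$ gives $r(t)\le\sqrt{\beta t}$. Use the inputs $e_1,\dots,e_t$. For Gaussian regression, with $g\sim\cN(0,\Id_t)$, we have $S\ge\E\exp(\sqrt\beta\|g\|-\beta/2)$. Jensen's inequality and $\E\|g\|\ge\sqrt t-1$ give the claim. For logistic regression, $p(y\mid z)\ge\frac12\exp(yz/2-z^2/8)$ for $y=\pm1$. Taking $\theta=B(y_1,\dots,y_t,0,\dots,0)/\sqrt t$ gives $S\ge\exp(\sqrt{\beta t}-\beta/2)$.

(b) By (a) we may assume $n\le t$. The Schur--Horn theorem provides a $t\times t$ orthogonal projection of rank $n$ with constant diagonal. Equivalently, there are $t$ unit vectors in $\R^n$ with $\sum_ix_ix_i^\top=(t/n)\Id$. For these inputs,
\[
S=(2\pi)^{-n/2}\int_{\R^n}\exp\Big(-\tfrac12\big(\|y\|-\sqrt{\beta t/n}\big)_+^2\Big)\,dy .
\]
Let $\alpha>1$ solve $\alpha-1/\alpha=\sqrt{\beta t}/n$. On the ball of radius $\alpha\sqrt n$ the integrand is at least $e^{-n/(2\alpha^2)}$. By Stirling's formula this ball has volume at least $(2\pi e)^{n/2}\alpha^n/(3\sqrt n)$. Therefore
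\[
\ln S+\ln(3\sqrt n)\ \ge\ n\ln\alpha+\frac n2(1-\alpha^{-2})\ =\ g_t\big(\sqrt{\beta t}/\alpha\big)\ \ge\ r(t).
\]
Finally, $g_t(z)\ge\sqrt n/2$ for $z\ge\sqrt n$, while $g_t(z)\ge\frac n2\ln(1+\beta/\sqrt n)\ge\frac{\sqrt n}2\ln(1+\beta)$ for $z\le\sqrt n$. Thus $\sqrt n\le Cr(t)$.

(c) Take $\sigma=1$ in \eqref{eq:r} for the upper bound and $m=n$ in Lemma~\ref{lem:info0} for the lower bound. The cases $t<n$ are absorbed in the constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The Lower Bound}

Compute \eqref{eq:V} with $\rho=r^*$. Call the root \emph{active}, and call a child $u$ of an active node $v$ active if $V_u>\ln s_v$. Unrolling the recursion gives
\[
V(r^*)=\sum_{\text{active leaves }k}r_k^*\ -\sum_{\text{active }u\ne o}\ln s_{\mathrm{parent}(u)} .
\]
Fix a learner and $\epsilon>0$, and present the tasks one after another. Given the past, the learner acts on the current task as a single-task learner. For an active task $k$ we can therefore choose the observations and a point $\theta_k\in\Theta$ so that its loss on that task is at least $-\ln\ell_k(\theta_k)+r_k^*-\epsilon$.

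For an inactive task, put $\theta_k=0$ and use $x=0$ in every round. Choose each $y$ so that the learner's density at $y$ is at most $p(y\mid0)$, which is possible because both densities integrate to one. Then $\ell_k$ is constant, and the learner's loss on the task is at least $-\ln\ell_k(\theta_k)$.

Define $P\in\cH$ by using the nodes of the tree as latent labels. The root has label $o$. A node whose parent has label $v$ takes a uniformly random child of $v$ as its label. A leaf with label $k$ has parameter $\theta_k$. The probability that every active node is its own label is $\prod_{\text{active }u\ne o}1/s_{\mathrm{parent}(u)}$, and on this event the likelihood is $\prod_k\ell_k(\theta_k)$. Hence $L(Z)-L_P(Z)\ge V(r^*)-K\epsilon$.

\subsection{The Learner and an Envelope}

For each task, let $q_k$ be the joint density that some single-task learner assigns to its responses. Suppose that, for all data,
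\begin{equation}\label{eq:leaf}
q_k\ge e^{-\rho_k}\sup_\Theta\ell_k,\qquad\text{where }0\le\rho_k\le3(1+r_k).
\end{equation}
Put $M_k=\ell_k$. For non-root nodes $u$ and internal nodes $v$ of height $h$, define
\[
\bar M_u(A)=\frac{q_u}2+\sum_{i\ge1}w_iM_u(A_i),\qquad M_v(A)=\prod_{u\prec v}\bar M_u(A),\qquad q_v=\E_{A\sim\Pi_h}M_v(A).
\]
Expanded, $q_o$ is a mixture of products over tasks, each factor being $q_k$ or some $\ell_k(\theta)$. The mixing law does not depend on the data. So $q_o$ is the joint density of an online learner, in whatever order the tasks arrive. If $q_k=\E_{P_0}\ell_k$, this learner is the Bayesian learner with the codebook prior.

Let $F_k=3r_k+4$. We will prove that for every $Z$ and every $P\in\cH$,
\begin{equation}\label{eq:goal}
-\ln q_o-L_P(Z)\le V(\rho)+18d^2\sum_k\ln F_k .
\end{equation}
Both upper bounds follow from \eqref{eq:goal} and the Lipschitz property of $V$. For the first, use nearly minimax single-task learners with $\rho_k=r_k^*+1$. For the second, Lemma~\ref{lem:base}(a) allows $\rho_k=r^+(T_k)\le r_k+2\ln F_k$.

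Fix $Z$ and $P$. For a child $u$ of a node $v$ of height $h$, put $\bar m_u(\xi)=\int m_u(\xi')\,G_h(d\xi'\mid\xi)$, so that $m_v=\prod_{u\prec v}\bar m_u$. All these functions are positive. Define the \emph{envelope}
\[
U_k=\sup_\Theta\ell_k,\qquad U_v=\sup_{\xi\in\Xi_h}\ \max_{u\prec v}\ \Big\{U_u\prod_{u'\prec v,\,u'\ne u}\bar m_{u'}(\xi)\Big\}.
\]
By induction, $m_v\le U_v\le\prod_{k\text{ below }v}U_k$. The purpose of the definition is the inequality
\begin{equation}\label{eq:env}
\frac{\bar m_u(\xi)}{U_u}\ge\frac{m_v(\xi)}{U_v}\qquad\text{for all }u\prec v\text{ and all }\xi .
\end{equation}
Thus, if a node is within a given factor of its envelope, so is each of its children.

Let $F_u=\sum_{k\text{ below }u}F_k\ge4$, where a leaf counts as below itself. Keeping only the terms in which every leaf starts afresh gives $q_u\ge\prod_{k\text{ below }u}(q_k/2)$. By \eqref{eq:leaf},
\begin{equation}\label{eq:crude}
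q_u\ge e^{-F_u}U_u .
\end{equation}

\subsection{Filling the Codebook}

\begin{lemma}\label{lem:zipf}
Let $F\ge4$, and let $X_1,X_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $\mu\ge e^{-F}$. With probability at least $1-e^{-F}$, some $i$ has $w_iX_i\ge\mu/(45F^3)$.
\end{lemma}

\begin{proof}
The definition of the weights gives
\[
w_i\ge\frac{\ln2}{2(i+2)\ln^2(i+2)}\ge\frac1{9\,i\ln^2(i+2)} .
\]
Let $J=(F+1)/\mu$, so that $\ln(J+2)\le2F$. The events $\{X_i\ge i/J\}$ are independent, and their probabilities sum to $\E\lfloor JX_1\rfloor\ge F$. So one of them occurs with probability at least $1-e^{-F}$. For such an $i$ we have $i\le J$, and hence $w_iX_i\ge1/(36F^2J)\ge\mu/(45F^3)$.
\end{proof}

For $\xi\in\Xi_h$ and a real \emph{budget} $N>0$ we define a law $Q_h(\xi,N)$ on codebooks of height $h$.
\begin{itemize}
\item For $h=0$, consider the tasks with $F_k^2\le N$. If there are none, let $Q_0(\xi,N)=P_0$. Otherwise let $t$ be the largest of their sizes, and use the Gaussian with mean $\xi$ from Lemma~\ref{lem:base}(b).
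\item For $h\ge1$, draw $\xi_1,\xi_2,\dots$ i.i.d.\ from $G_h(\cdot\mid\xi)$. Then draw $A_i\sim Q_{h-1}(\xi_i,w_iN)$ independently.
\end{itemize}
Relative entropy is convex and is additive over products, and $\sum_iw_i\le1$. Induction on $h$ therefore gives
\begin{equation}\label{eq:budget}
\KL{Q_h(\xi,N)}{\Pi_h}\le N .
\end{equation}
Define error terms by
\[
D_k=2\ln F_k,\qquad \bar D_u=D_u+7\ln F_u,\qquad D_v=\sum_{u\prec v}\bar D_u .
\]

\begin{lemma}\label{lem:sim}
Let $v$ have height $h$, let $\xi\in\Xi_h$ and $N>0$, and let $A\sim Q_h(\xi,N)$.
\begin{enumerate}[label=(\alph*)]
\item If $e^{-D_v}m_v(\xi)\ge U_v/N$, then $\E\ln M_v(A)\ge\ln m_v(\xi)-D_v$.
\item If $u\prec v$ and $e^{-\bar D_u}\bar m_u(\xi)\ge U_u/N$, then $\E\ln\bar M_u(A)\ge\ln\bar m_u(\xi)-\bar D_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $h$. At a leaf $k$, the hypothesis of (a) forces $N\ge e^{D_k}=F_k^2$. The conclusion then follows from Lemma~\ref{lem:base}(b), since $D_k\ge1$. Now let $h\ge1$, and assume (a) at height $h-1$.

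For (b), write $F=F_u$ and $\mu=\bar m_u(\xi)/U_u$. By \eqref{eq:crude}, we always have
\begin{equation}\label{eq:floor}
\bar M_u(A)\ge e^{-F}U_u/2 .
\end{equation}
If $\mu<e^{-F}$, the right side is at least $\bar m_u(\xi)/2$, and we are done. Otherwise apply Lemma~\ref{lem:zipf} to $X_i=m_u(\xi_i)/U_u$. With probability at least $1-e^{-F}$ there is an index $i$ with
\[
w_i\,m_u(\xi_i)\ge\bar m_u(\xi)/(45F^3).
\]
Since $1+\ln(45F^3)\le7\ln F$ for $F\ge4$, the first such index satisfies
\[
e^{-D_u}m_u(\xi_i)\ \ge\ \frac{e^{-\bar D_u}\bar m_u(\xi)}{w_i}\ \ge\ \frac{U_u}{w_iN}.
\]
This is the hypothesis of (a) for $u$ with budget $w_iN$, which is exactly the budget given to $A_i$. Conditionally on the sequence $(\xi_j)$, on this event,
\[
\E\big[\ln\bar M_u(A)\mid(\xi_j)\big]\ge\ln w_i+\ln m_u(\xi_i)-D_u\ge\ln\bar m_u(\xi)-D_u-\ln(45F^3).
\]
Off the event, \eqref{eq:floor} gives $\ln\bar M_u(A)\ge\ln\bar m_u(\xi)-F-\ln2$. Since $e^{-F}(F+\ln2)\le1$, averaging proves (b).

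For (a), inequality \eqref{eq:env} and $\bar D_u\le D_v$ show that the hypothesis of (a) implies the hypothesis of (b) for every child. Summing the conclusions over the children proves (a).
\end{proof}

\subsection{The Recursion}

Let $W_u=\ln(U_u/q_u)$, so that $W_k\le\rho_k$. Consider an internal node $v$ of height $h$ with $s$ children. Fix $\xi\in\Xi_h$ and draw $A\sim Q_h(\xi,s)$. We claim that every child satisfies
\begin{equation}\label{eq:child}
\E\ln\bar M_u(A)\ge\ln\bar m_u(\xi)-(W_u-\ln s)_+-\bar D_u-\ln2 .
\end{equation}
If the hypothesis of Lemma~\ref{lem:sim}(b) holds, this is immediate. If it fails, then $\ln U_u>\ln\bar m_u(\xi)+\ln s-\bar D_u$, and \eqref{eq:child} follows from $\ln\bar M_u(A)\ge\ln U_u-W_u-\ln2$. The last inequality also gives, for every child,
\begin{equation}\label{eq:special}
\ln\bar M_u(A)\ge\ln U_u-(W_u-\ln s)_+-\ln s-\ln2 .
\end{equation}

By \eqref{eq:var} and \eqref{eq:budget}, $\ln q_v\ge\sum_{u\prec v}\E\ln\bar M_u(A)-s$. Use \eqref{eq:special} for one child and \eqref{eq:child} for the others. Taking the supremum over that child and over $\xi$ produces $\ln U_v$, so
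\[
W_v\le\sum_{u\prec v}(W_u-\ln s)_++D_v+s\ln2+\ln s+s\le\sum_{u\prec v}(W_u-\ln s)_++2D_v ,
\]
where we used $D_v\ge7s\ln4$. Comparison with \eqref{eq:V} gives $(W_v-V_v)_+\le\sum_{u\prec v}(W_u-V_u)_++2D_v$. The $D_v$ at any one height sum to at most $D_o$, so $W_o\le V(\rho)+2dD_o$.

Since every $F_k\ge4$, we have $\ln F_u\le\sum_{k\text{ below }u}\ln F_k$. Therefore
\[
D_o=2\sum_k\ln F_k+7\sum_{u\ne o}\ln F_u\le(2+7d)\sum_k\ln F_k\le9d\sum_k\ln F_k .
\]
Finally, $e^{-L_P(Z)}=\E\,m_o(\xi_o)\le U_o$, so the left side of \eqref{eq:goal} is at most $W_o$. This proves \eqref{eq:goal} and the theorem. \qed

\section{Proof of Theorem~\ref{thm:lift}}

We approximate a mixture by sampling its components, as in \citet{Li1999}. The error is controlled by the exchangeability argument familiar from Laplace's add-one estimator \citep[see][]{Catoni2004}.

\begin{lemma}\label{lem:addone}
Let $X_1,\dots,X_N$ be i.i.d.\ in $(0,S]$ with mean $\mu$. Let $b\ge e^{-\eta}S$, and let $X_1',\dots,X_N'$ be positive random variables with $\E[\ln X_i'\mid X_1,\dots,X_N]\ge\ln X_i-\eta$. Then
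\[
\E\ln\Big(b+\sum_iX_i'\Big)\ge\ln\big((N+1)\mu\big)-\eta .
\]
\end{lemma}

\begin{proof}
The map $z\mapsto\ln(b+\sum_ie^{z_i})$ is convex and increasing. By the conditional form of Jensen's inequality, the left side is at least $\E\ln(S+\sum_iX_i)-\eta$. With $X_0$ an independent copy of $X_1$,
\[
\E\frac{\mu}{S+\sum_{i\ge1}X_i}=\E\frac{X_0}{S+\sum_{i\ge1}X_i}\le\E\frac{X_0}{\sum_{i\ge0}X_i}=\frac1{N+1}.
\]
A second application of Jensen's inequality completes the proof.
\end{proof}

Take a $(\psi,\lambda)$-code of height $h$. For a node $u$ of that height, put $q_u=\E_\Pi M_u$ and $S_u=\sup_\xi m_u(\xi)$. By \eqref{eq:var}, $e^\psi q_u\ge e^{-\lambda T_u}S_u$. The new codewords are tuples $a=(a_1,\dots,a_N)$ with law $\Pi^{\otimes N}$, and
\[
M_v(a)=\prod_{u\prec v}\frac{e^\psi q_u+\sum_{i=1}^NM_u(a_i)}{e^\psi+N}.
\]
This is the marginal likelihood of a prior under which each child either selects one of the $a_i$ or draws a fresh codeword.

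Given $\xi$, draw $\xi_1,\dots,\xi_N$ i.i.d.\ from $G_{h+1}(\cdot\mid\xi)$, and then draw $a_i\sim Q_{\xi_i}$ independently. The law of $a$ has divergence at most $N\psi$ from $\Pi^{\otimes N}$. Apply Lemma~\ref{lem:addone} with $X_i=m_u(\xi_i)$, $X_i'=M_u(a_i)$, and $\eta=\lambda T_u$. The expected logarithm of the factor for $u$ is at least
\[
\ln\bar m_u(\xi)-\lambda T_u-\ln\frac{e^\psi+N}{N+1}\ \ge\ \ln\bar m_u(\xi)-\Big(\lambda+\frac{e^\psi}N\Big)T_u ,
\]
because $T_u\ge1$. Summing over the children proves the first claim.

For the second, iterate with $\psi_0=\psi$, $N_j=\lceil\psi_j^2e^{\psi_j}\rceil$, and $\psi_{j+1}=N_j\psi_j$. Since $\psi_{j+1}\ge2\psi_j$, the total increase in $\lambda$ is at most $\sum_j\psi_j^{-2}\le2/\psi^2$. The function $g(x)=x+4\ln x$ satisfies $g(x)\le3x$, so
\[
g(\psi_{j+1})\le6\psi_j^3e^{\psi_j}\le\psi_j^4e^{\psi_j}=e^{g(\psi_j)} .
\]
Hence $\psi_j\le g(\psi_j)\le\exp^{(j)}(g(\psi))$. \qed

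\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, consider a balanced hierarchy with task size $t$ and $s_h$ children at height $h$. Give every task the same inputs. Fix a law $\pi_0$ on $\Theta$ and integers $N_h\ge s_h$.

Let $\Xi_h=\Xi_{h-1}^{N_h}$ and $\pi_h=\pi_{h-1}^{\otimes N_h}$, and let $G_h(\cdot\mid\xi)$ select a uniformly random coordinate of $\xi$. Let $I_h$ be the mutual information between $\xi_v\sim\pi_h$ and the responses below a node $v$ of height $h$. Then $I_0\le r(t)$. Each fixed value of $\xi_o$ defines a member of $\cH$. For any learner, the average of the cumulative excess risk over $\xi_o\sim\pi_d$ is at least $I_d$. Thus $\cE^*(\cT)\ge I_d$.

\begin{lemma}\label{lem:info}
$\displaystyle s_h\Big(1-\frac{s_h}{2N_h}\Big)(I_{h-1}-\ln N_h)_+\ \le\ I_h\ \le\ s_hI_{h-1}$.
\end{lemma}

\begin{proof}
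Write $s=s_h$, $N=N_h$, and $\xi=(\xi^1,\dots,\xi^N)$. Let child $j$ select coordinate $i_j$ and have responses $Y_j$. Put $\iota=I(\xi;Y_j)$. Since $I(\xi,i_j;Y_j)=I_{h-1}$, we have $(I_{h-1}-\ln N)_+\le\iota\le I_{h-1}$. The $Y_j$ are independent given $\xi$, so the chain rule gives
\[
I_h=\sum_{j=1}^s\big(\iota-I(Y_1,\dots,Y_{j-1};Y_j)\big).
\]
This proves the upper bound.

Let $f(m)=I(\xi^1,\dots,\xi^m;Y_j)$. The coordinates are independent, so $f(m)-f(m-1)=I(\xi^m;Y_j,\xi^1,\dots,\xi^{m-1})$. By symmetry, this increment is nondecreasing in $m$. Hence $f(m)\le m\iota/N$.

The indices $i_1,\dots,i_{j-1}$ are independent of $(\xi,Y_j)$. Given these indices and the at most $j-1$ coordinates they select, the earlier responses are independent of $Y_j$. Data processing gives $I(Y_1,\dots,Y_{j-1};Y_j)\le f(j-1)\le(j-1)\iota/N$. Summing over $j$ proves the lower bound.
\end{proof}

By Lemma~\ref{lem:info0} with $m=n$, we can choose $\pi_0$ and the inputs so that $I_0\ge r(t)-C$. For $t<n$ this holds trivially after enlarging $C$. Choose $N_h=s_h\lceil1+I_{h-1}\rceil$ successively. Lemma~\ref{lem:info} gives
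\[
I_h\ge s_h\Big[(I_{h-1}-\ln s_h)_+-\ln(2+I_{h-1})-\tfrac12\Big].
\]
If a node of height $h-1$ has $K'$ leaves, then $I_{h-1}\le K'r(t)$, so $\ln(2+I_{h-1})\le K'\ln(2+r(t))$. Each level therefore loses at most $2K\ln(2+r(t))$ in total relative to \eqref{eq:V}, and the leaves lose at most $CK$. \qed

\section{Proof of Theorem~\ref{thm:high} and Corollary~\ref{cor:depth}}

\subsection{The Upper Bound}

For $0\le\delta\le y$ we have $e^{y-\delta}\le e^y-\delta$. By induction on $j\ge1$,
\begin{equation}\label{eq:tower}
\exp^{(j)}(y-\delta)\le e^{-\delta}\exp^{(j)}(y).
\end{equation}
At height $0$, take $M_k=\ell_k$, $\Pi=\cN(0,\phi^2\Id)$, and $Q_\theta=\cN(\theta,\phi^2\Id)$ with $\phi^2=B^2/(2\psi)$. By \eqref{eq:taylor} this is a $(\psi,\beta/(4\psi))$-code in every dimension.

Put $\psi=\Lambda-6\ln\Lambda$, so that $\psi+4\ln\psi\le\Lambda-2\ln\Lambda$. Theorem~\ref{thm:lift} and \eqref{eq:tower} give a Bayesian learner with regret at most
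\[
\frac T{\Lambda^2}+\Big(\frac\beta{4\psi}+\frac2{\psi^2}\Big)T\le\Big(1+\frac{C\ln\Lambda}\Lambda\Big)\frac{\beta T}{4\Lambda}.
\]

\subsection{The Lower Bound on Regret}

Let $\Lambda_j=\exp^{(j)}(\Lambda)$, so that $\Lambda_0=\Lambda$ and $\Lambda_d=T$. Put $\tau_j=\Lambda_j\Lambda_{j-1}^3$ for $1\le j<d$, and $\tau_d=T$. We build a balanced hierarchy in which a node of height $j$ has $s_j$ children and $t_j$ observations, where
\[
t_0=\lceil4\Lambda^2/\beta\rceil,\qquad s_j=\lfloor\tau_j/t_{j-1}\rfloor,\qquad t_j=s_jt_{j-1}.
\]
For large $\Lambda$ we have $t_{j-1}\le\Lambda_{j-1}^4\le\tau_j/\Lambda$. Hence $(1-1/\Lambda)\tau_j\le t_j\le\tau_j$, and $\ln s_j\le\Lambda_{j-1}+3\ln\Lambda_{j-1}\le2\Lambda_{j-1}$.

Since $n\ge t_0$, Proposition~\ref{prop:single}(a) gives $r^*(t_0)\ge2\Lambda-C$. Dropping the positive parts in \eqref{eq:V},
\[
\frac{V(r^*)}{t_d}\ \ge\ \frac{r^*(t_0)}{t_0}-\sum_{j=1}^d\frac{\ln s_j}{t_{j-1}}\ \ge\ \frac{\Lambda-3\ln\Lambda-C}{t_0}-\sum_{j=2}^d\frac4{\Lambda_{j-2}^3}.
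\]
The last sum is at most $8/\Lambda^3$, whatever the value of $d$. Since $t_d\ge(1-1/\Lambda)T$, Theorem~\ref{thm:main} gives the lower bound.

\subsection{The Lower Bound on Risk}

We use the construction of Appendix~\ref{app:risk}. Suppose a hierarchy of height $h$ with at most $T'\le T$ observations has $I_h\ge2\ln T$. Join $s=\lfloor T/T'\rfloor$ copies under a new root and take $N_{h+1}=s$. The result has at most $T$ observations, and Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:step}
I_{h+1}\ge\frac s2\ln T\ge\frac{T\ln T}{4T'} .
\end{equation}

Lemma~\ref{lem:info0} with $m=\lfloor\sqrt{\gamma t}/e\rfloor$ gives $I_0\ge m$, provided $n\ge m$. So for $h=0$ we may take $T'\asymp\ln^2T$, and \eqref{eq:step} gives $I_1\gtrsim T/\ln T$.

Suppose now that $h\ge1$, and that for all large $T$ we can achieve $I_h\gtrsim T/\ln^{(h)}T$ with $m=O(\ln^{(h)}T)$. Apply this with $T'=\lceil C\ln T\cdot\ln^{(h+1)}T\rceil$ in place of $T$. For large $T$ we have $\ln^{(h)}T'\le2\ln^{(h+1)}T$, so $I_h\ge2\ln T$ if $C$ is large. Then \eqref{eq:step} gives $I_{h+1}\gtrsim T/\ln^{(h+1)}T$, with $m=O(\ln^{(h+1)}T)$. At height $d$ we have $m=O(\Lambda)\le n$ for large $T$, so $\cE_d^*(T)\gtrsim T/\Lambda$. \qed

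\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Sufficiency follows from the upper bound. For necessity, suppose that along a subsequence $\ln^{(d)}T$ is undefined or at most a constant $M$, which we may take to be large. For large $T$ in the subsequence there is $1\le d'<d$ with $M<\ln^{(d')}T\le e^M$. The hierarchy constructed above for depth $d'$ has $V(r^*)\ge\beta T/(8e^M)$. Placing a chain of $d-d'$ nodes above its root leaves $V$ unchanged, so $\cR_d^*(T)$ is linear in $T$ along the subsequence.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}

Constants in this section may depend on $n$, $d$, $c$, and $B$. Applying Theorem~\ref{thm:lift} at the first level would be wasteful in fixed dimension, so we construct that level directly.

\begin{lemma}\label{lem:first}
For every $\delta\in(0,1]$ there is a $(C\delta^{-n},C\delta^2)$-code of height $1$.
\end{lemma}

\begin{proof}
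Write $G=G_1(\cdot\mid\xi)$, so that $m_v(\xi)=\prod_k\int\ell_k\,dG$.

\emph{The case $n\ge2$.} The grid $\delta\mathbb Z^n\cap[-B-1,B+1]^n$ has $J$ points, where $\delta^{-n}\le J\le C\delta^{-n}$. A codeword is a multiset $a=\{a_1,\dots,a_J\}$ of grid points, and $\Pi$ is uniform. There are at most $4^J$ codewords, so every law on them has divergence at most $J\ln4$ from $\Pi$.

Let $q_k=\E_{\cN(0,\Id)}\ell_k$ and $b_k=e^{B^2/2}(1+cT_k/n)^{n/2}$. The Gaussian calculation in Lemma~\ref{lem:base}, with $\sigma=1$, gives $b_kq_k\ge\sup_\Theta\ell_k$. Set
\[
M_v(a)=\prod_k\frac{b_kq_k+\sum_i\ell_k(a_i)}{b_k+J}.
\]
To draw $a\sim Q_\xi$, sample $J$ points from $G$ and round each coordinate independently to an adjacent grid value, preserving its mean. The rounding error has covariance at most $\delta^2\Id/4$. By \eqref{eq:taylor} and Lemma~\ref{lem:addone}, the expected logarithm of the $k$th factor falls short of $\ln\int\ell_k\,dG$ by at most
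\[
\frac{c\delta^2T_k}8+\ln\Big(1+\frac{b_k}J\Big)\le\frac{c\delta^2T_k}8+\ln\big(1+(C\delta^2T_k)^{n/2}\big)\le C'\delta^2T_k .
\]
The last step uses $\ln(1+x^p)\le px$ for $p\ge1$.

\emph{The case $n=1$.} Let $\Omega=[-B-1,B+1]$. First translate $G$ by a random amount that has mean zero and moves the mean of $G$ to an adjacent point of $\delta\mathbb Z$. Call the result $\tilde G$. The functional $f\mapsto\ln\int e^f\,dG$ is convex and increasing, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:shift}
\E\ln\int\ell_k\,d\tilde G\ge\ln\int\ell_k\,dG-c\delta^2T_k/8 .
\end{equation}

For a law $H$ on $\Omega$, let $\Phi_H(z)=\int(z-\theta)_+\,H(d\theta)$. The functions $\Phi_H$ for laws with mean $\mu$ are exactly the convex functions on $\R$ that equal $0$ to the left of $\Omega$ and $z-\mu$ to its right. They are $1$-Lipschitz. By \citet{Bronshtein1976}, a uniformly bounded and uniformly Lipschitz class of convex functions on a compact interval can be covered by $\exp(C\epsilon^{-1/2})$ sup-norm balls of radius $\epsilon\le1$.

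For each $\mu\in\delta\mathbb Z\cap\Omega$, we can thus partition the laws with mean $\mu$ into at most $e^{C/\delta}$ Borel classes, within each of which the functions $\Phi_H$ differ by at most $\delta^2$. The pointwise supremum over a class equals $\Phi_a$ for a law $a$ on $\Omega$ with mean $\mu$. These laws $a$ are the codewords. There are at most $e^{C'/\delta}$ of them, and we take $\Pi$ to be uniform.

Let $a$ be the codeword for the class of $\tilde G$, so that $0\le\Phi_a-\Phi_{\tilde G}\le\delta^2$. Assumptions (A1) and (A2) give $\ell_k''\ge\ell_k\cdot(\ln\ell_k)''\ge-cT_k\ell_k$. Since $a$ and $\tilde G$ have the same mean, Taylor's formula about the right endpoint of $\Omega$ yields
\[
\int\ell_k\,d(a-\tilde G)=\int_\Omega\ell_k''(z)\big(\Phi_a(z)-\Phi_{\tilde G}(z)\big)\,dz\ge-cT_k\delta^2\int_\Omega\ell_k(z)\,dz=-\eta_kq_k .
\]
Here $q_k$ is the marginal likelihood under the uniform prior on $\Omega$, and $\eta_k=c|\Omega|\delta^2T_k$. Set
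\[
M_v(a)=\prod_k\frac{\eta_kq_k+\int\ell_k\,da}{1+\eta_k}.
\]
The $k$th factor is at least $e^{-\eta_k}\int\ell_k\,d\tilde G$. Together with \eqref{eq:shift}, this proves the lemma.
\end{proof}

\paragraph{Upper bounds.}
For $d=1$, Lemma~\ref{lem:first} gives regret at most $C\delta^{-n}+C\delta^2T$. Take $\delta=T^{-1/(n+2)}$.

For $d\ge2$, put $\Lambda=\ln^{(d-1)}T$, and choose $\delta$ so that the code in Lemma~\ref{lem:first} has $\psi=\Lambda/2$. For large $T$ we have $\psi+4\ln\psi\le3\Lambda/4$. Theorem~\ref{thm:lift} and \eqref{eq:tower} bound the regret by
\[
Te^{-\Lambda/4}+\big(C\Lambda^{-2/n}+8\Lambda^{-2}\big)T\ \lesssim\ T\Lambda^{-2/n}.
\]

\paragraph{Lower bounds.}
Since $\cE^*\le\cR^*$, it suffices to bound $I_d$ from below in the construction of Appendix~\ref{app:risk}. Lemma~\ref{lem:info0} gives $I_0\ge\frac n2\ln t-C$.

For $d=1$, take $t=\lceil C_1T^{2/(n+2)}\rceil$ and $s_1=N_1=\lfloor T/t\rfloor$. If $C_1$ is large, then $I_0-\ln N_1\ge1$, so Lemma~\ref{lem:info} gives $I_1\ge s_1/2\gtrsim T^{n/(n+2)}$.

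In particular, $I_1\ge2\ln T$ can be achieved with $T'\asymp(\ln T)^{1+2/n}$ observations. Then \eqref{eq:step} gives $I_2\gtrsim T/(\ln T)^{2/n}$.

Finally, suppose the lower bound holds at height $h\ge2$, and put $T'=\lceil C_h\ln T\,(\ln^{(h)}T)^{2/n}\rceil$. For large $T$ we have $\ln^{(h-1)}T'\le2\ln^{(h)}T$. So $I_h\ge2\ln T$ can be achieved with $T'$ observations if $C_h$ is large, and \eqref{eq:step} gives $I_{h+1}\gtrsim T/(\ln^{(h)}T)^{2/n}$. \qed

\end{document}
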